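\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}

\title{Optimal separation of uncorrelated stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In second order source separation, $p$ observed time series are linear mixtures of $p$ latent stationary series that are uncorrelated at all lags but need not be independent. Many unmixing matrix estimates and rules for selecting their lags have been proposed for this model, whereas the known efficiency bounds assume independence. In this paper we find the exact local asymptotic minimax risk, over all estimates, in the model of uncorrelated sources. Only identifiability, slightly more than four moments and a polynomial mixing rate are assumed. The bound is attained by SOBI (Second Order Blind Identification) followed by one weighted least squares step, for any slowly increasing number of lags. Some restriction of the dependence is needed: no efficient equivariant estimate is root-$T$ consistent under all the conditions where SOBI is. For MA$(\infty)$ sources the bound is found in closed form. It shows that SOBI can be arbitrarily inefficient even with the best lags, and that the customary symmetrization of the autocovariance matrices can cost an unbounded factor.

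Keywords: Blind source separation; Lag selection; Local asymptotic minimax; Semiparametric efficiency; SOBI
\end{abstract}

\section{Introduction}

Blind source separation of time series starts from the model $x_t=\mu+\Omega z_t$, where only the $p$-variate series $x$ is observed. The task is to estimate an {\it unmixing matrix} $\Gamma$, that is, the inverse of $\Omega$ up to the order and scale of its rows. In the {\it second order source separation (SOS) model} the components of $z$ are stationary and uncorrelated at all lags. They may depend on each other in any other way, for example through a common volatility.

The classical estimates AMUSE (Tong et al., 1990) and SOBI (Belouchrani et al., 1997) diagonalize symmetrized autocovariance matrices at a chosen set of lags. Miettinen et al.\ (2014, 2016) derived the limiting distributions of the deflation-based and symmetric versions of SOBI. The second of these papers, our starting point, found that neither version dominates the other and left the choice of lags open. Taskinen et al.\ (2016) choose among candidate lag sets by their estimated variances, and Pan et al.\ (2022) review later work. Behind these comparisons lies the question of how accurately $\Gamma$ can be estimated in the SOS model by any method at all.

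Answers are available in smaller models. For Gaussian sources, the Cram\'er--Rao bound and likelihood-based or optimally weighted estimates are studied by Pham and Garat (1997), Yeredor (2000) and Doron et al.\ (2007). Anderson et al.\ (2014) compute the Cram\'er--Rao bound for general independent sources. For independent sources and iid observations, efficient estimates are due to Chen and Bickel (2006) and Ilmonen and Paindaveine (2011). We are not aware of an efficiency bound for sources that are merely uncorrelated.

In this paper we find the bound and an estimate that attains it. The estimate is an application of the generalized method of moments (Hansen, 1982), regularized as in Carrasco and Florens (2000). Its limiting covariance matrix is the infimum over moment estimates, in the spirit of Hansen (1985). The main point is that no other method is better. For moment restrictions on iid data this was shown by Chamberlain (1987), and we follow his plan of passing to a nearby law at which the problem becomes parametric. For Markov chains, see Greenwood and Wefelmeyer (1995). Our setting has two further difficulties. A general mixing series has no likelihood that could be perturbed while keeping stationarity and the mixing rate, and the perturbed series has to satisfy infinitely many restrictions exactly. We cut the series into independent blocks of geometric length, a device known from the stationary bootstrap (Politis and Romano, 1994), tilt the law of the blocks, and cancel the remaining cross-correlations with a weak Gaussian series.

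Section~\ref{model} gives the model, and Section~\ref{est} defines the bound and the estimate. The main theorems are in Section~\ref{main}. The bound is evaluated for MA$(\infty)$ processes in Section~\ref{ma} and compared with SOBI in Section~\ref{comp}. All proofs are collected in the Appendix.

\section{The model of uncorrelated sources}\label{model}

We observe $x_t=\mu+\Omega z_t$, $t=1,\dots,T$, where $\Omega$ is a nonsingular $p\times p$ matrix, $p\ge2$ is fixed, and $z=(z_t)_{t\in\mathbb Z}$ is strictly stationary with law $P$. Its mixing coefficient $\alpha(k)$ is the supremum of $|P(E_1\cap E_2)-P(E_1)P(E_2)|$ over $E_1\in\sigma(z_t:t\le0)$ and $E_2\in\sigma(z_t:t\ge k)$. Fix $q>4$, $a>3q/(q-4)$ and $M<\infty$. We assume that
\begin{itemize}
\item[(A1)] $E(z_t)=0$ and $E(z_tz_t')=I_p$;
\item[(A2)] $\Lambda_\tau=E(z_tz_{t+\tau}')$ is diagonal for all $\tau$, with entries $\lambda_1(\tau),\dots,\lambda_p(\tau)$;
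\item[(A3)] the functions $\lambda_1,\dots,\lambda_p$ are distinct;
\item[(A4)] $E\|z_t\|^q<M$ and $\sup_{k\ge1}k^a\alpha(k)<M$.
\end{itemize}
Assumption (A3) is the usual identifiability condition. The lags at which the functions differ are not known. We write $f_i(\theta)=\sum_\tau\lambda_i(\tau)\cos(\tau\theta)$ for the spectral densities and $\int$ for the average over $[-\pi,\pi]$. The spectral densities may have zeros, and $z_t$ need not have a probability density.

Let $\cP$ be the set of laws satisfying (A1)--(A4), with the topology of weak convergence of finite-dimensional distributions. The full parameter is $\vartheta=(\mu,\Omega,P)$, and its neighbourhoods are taken in $\R^p\times GL_p\times\cP$.

Put $d=p(p-1)$ and identify $\R^d$ with the $p\times p$ matrices having zero diagonal. Given a nonsingular estimate $\hat\Gamma$, permute and rescale the rows of $\hat\Gamma\Omega$ to get $I_p+e$ with $e\in\R^d$ of the smallest Frobenius norm. We call $e=e(\hat\Gamma\Omega)$ the {\it error} of $\hat\Gamma$. The minimum distance index of Ilmonen et al.\ (2010) is $\hat D=(p-1)^{-1/2}\inf_C\|C\hat\Gamma\Omega-I_p\|\le1$, where $C$ runs over the matrices that permute and rescale rows. Optimizing the scale of each row gives
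\begin{equation}\label{md}
\|e\|^2/(1+\|e\|^2)\le(p-1)\hat D^2\le\|e\|^2 .
\end{equation}

\section{Estimates based on autocovariance matrices}\label{est}

\subsection{Weighting the cross-autocovariances}

Let $\cA$ consist of the triples $(i,j,0)$ with $i<j$ and $(i,j,\tau)$ with $i\ne j$, $\tau\ge1$. Let $\xi_t$ be the vector with entries $z_{it}z_{j,t+\tau}$, $(i,j,\tau)\in\cA$, so that $E(\xi_t)=0$. Define the $\cA\times\cA$ matrix $V=V(P)$ and the linear map $G=G(P):\R^d\to\ell^2(\cA)$ by
\[
V=\sum_{t\in\mathbb Z}E(\xi_0\xi_t'),\qquad (GH)_{ij\tau}=H_{ij}\lambda_j(\tau)+H_{ji}\lambda_i(\tau).
\]
Here $GH$ is the first order change of the cross-autocovariances when $z$ is replaced by $(I_p+H)z$. The map $G$ is injective by (A3), and $V$ is a bounded nonnegative operator on $\ell^2(\cA)$ by Lemma~\ref{basic} below. It need not be invertible.

\begin{definition}
The efficiency bound at $P$ is the decreasing limit
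\[
\Sigma(P)=\lim_{\gamma\downarrow0}\,\bigl(G'(V+\gamma I)^{-1}G\bigr)^{-1}.
\]
\end{definition}

\begin{lemma}\label{basic}
(i) The sums $\sum_{v\in\cA}\sum_t|E(\xi_{0,u}\xi_{t,v})|$ are bounded uniformly in $u\in\cA$ and $P\in\cP$. Each entry of $V$ and of $G$ is continuous on $\cP$.

(ii) Every bounded linear $A:\ell^2(\cA)\to\R^d$ satisfies $AVA'\ge(AG)\Sigma(P)(AG)'$. For every $\epsilon>0$ there is an $A$ with finitely many nonzero entries such that $AG=I_d$ and $AVA'\le\Sigma(P)+\epsilon I_d$.
\end{lemma}

\subsection{A two-stage estimate}

Let $K=K_T$ be any sequence of integers with $K\to\infty$ and $\log K=o(\log T)$. Write $\cA_K$ for the triples with $\tau\le K$. The sample autocovariance matrices
\[
\hat S_\tau=\frac1T\sum_{t=1}^{T-\tau}(x_t-\bar x)(x_{t+\tau}-\bar x)'
\]
are symmetrized in the first stage only.

\begin{definition}\label{two}
The estimate $\hat\Gamma^*$ is computed as follows.

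Stage 1. Let $\tilde\Gamma$ be a symmetric SOBI estimate with lags $1,\dots,K$, that is, a minimizer of $\sum_{\tau=1}^K\|\off(\Gamma(\hat S_\tau+\hat S_\tau')\Gamma')\|^2$ subject to $\Gamma\hat S_0\Gamma'=I_p$. Here $\off$ sets the diagonal to zero. Put $y_t=\tilde\Gamma(x_t-\bar x)$.

Stage 2. Let $\hat c$ and $\hat\xi_t$ be the vectors with entries $(\tilde\Gamma\hat S_\tau\tilde\Gamma')_{ij}$ and $y_{it}y_{j,t+\tau}$, $(i,j,\tau)\in\cA_K$. Define $\hat G$ on $\cA_K$ like $G$, with $(\tilde\Gamma\hat S_\tau\tilde\Gamma')_{ii}$ in place of $\lambda_i(\tau)$. With $b=\lfloor\sqrt T\rfloor$ and $n=\lfloor(T-K)/b\rfloor$, put
\[
\hat Y_k=\frac1{\sqrt b}\sum_{t=(k-1)b+1}^{kb}\hat\xi_t,\qquad
\hat V=\frac1n\sum_{k=1}^n\hat Y_k\hat Y_k',\qquad
\hat W=\Bigl(\hat V+\frac{1+\tr\hat V}{K^2}I\Bigr)^{-1}.
\]
Finally,
\[
\hat\Sigma=(\hat G'\hat W\hat G)^{-1},\qquad \hat H=\hat\Sigma\hat G'\hat W\hat c,\qquad \hat\Gamma^*=(I_p-\hat H)\tilde\Gamma .
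\]
If this does not define a nonsingular matrix, put $\hat\Gamma^*=I_p$.
\end{definition}

The estimate does not use $q$, $a$ or $M$.

\section{Asymptotic optimality}\label{main}

By a {\it loss} we mean a continuous even function $\ell:\R^d\to[0,\infty)$ which has convex sublevel sets and is constant outside a compact set. Truncated positive definite quadratic forms are examples. Write $\bar\ell(\Sigma)$ for the mean of $\ell$ under $N_d(0,\Sigma)$. The first theorem applies to arbitrary measurable functions of the data.

\begin{theorem}\label{lower}
Let $P\in\cP$ and let $U$ be a neighbourhood of $(\mu,\Omega,P)$. For any sequence of estimates $\hat\Gamma$ and any loss, the risk $R_T(\vartheta_1)=E_{\vartheta_1}\ell(\sqrt T e(\hat\Gamma\Omega_1))$ at $\vartheta_1=(\mu_1,\Omega_1,P_1)$ satisfies
\[
\liminf_{T\to\infty}\sup_{\vartheta_1\in U}R_T(\vartheta_1)\ge\bar\ell(\Sigma(P))
\quad\text{and}\quad
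\sup_{\vartheta_1\in U}\limsup_{T\to\infty}R_T(\vartheta_1)\ge\bar\ell(\Sigma(P)).
\]
Both inequalities hold also for $R_T=T(p-1)E(\hat D^2)$, with $\tr\Sigma(P)$ on the right.
\end{theorem}

The second inequality concerns laws that do not change with $T$. The bound therefore cannot be avoided by settling for pointwise limits.

\begin{theorem}\label{upper}
For every $P\in\cP$ and all $\mu,\Omega$,
\[
\sqrt T\,e(\hat\Gamma^*\Omega)\to_d N_d(0,\Sigma(P))\qquad\text{and}\qquad\hat\Sigma\to_p\Sigma(P).
\]
Moreover, with the infimum taken over the neighbourhoods of $(\mu,\Omega,P)$, the risk of $\hat\Gamma^*$ satisfies
\[
\inf_U\limsup_{T\to\infty}\sup_{\vartheta_1\in U}R_T(\vartheta_1)=\bar\ell(\Sigma(P))
\]
for every loss. The same holds for $R_T=T(p-1)E(\hat D^2)$, with $\tr\Sigma(P)$ on the right.
\end{theorem}

Thus $\tr\Sigma(P)$ is the exact local minimax value of the criterion used in the comparisons of Miettinen et al.\ (2016). In terms of limiting covariance matrices we obtain the following.

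\begin{corollary}\label{cov}
Suppose that $\sqrt Te(\hat\Gamma\Omega_1)\to_dN_d(0,\Sigma_1(\vartheta_1))$ for every $\vartheta_1$ in a neighbourhood of $\vartheta=(\mu,\Omega,P)$, and that $\Sigma_1$ is continuous at $\vartheta$. Then $\Sigma_1(\vartheta)\ge\Sigma(P)$.
\end{corollary}

The proof of Theorem~\ref{upper} shows that the error of $\hat\Gamma^*$ is asymptotically linear in the sample cross-autocovariances. Higher order properties of the data are thus useful in the SOS model only for choosing the weights. An estimate may improve on $\Sigma(P)$ at a particular law, for example by exploiting independence and non-Gaussianity, but it cannot keep a fixed gain throughout any neighbourhood of that law.

For the root-$T$ consistency of SOBI, Miettinen et al.\ (2016) need no mixing condition. It is enough that the chosen lags separate the sources and that the sample autocovariances are root-$T$ consistent. One might hope for an efficient estimate in the same generality, but there is none. Call $\hat\Gamma$ {\it equivariant} if replacing $x$ by $Bx$ replaces $\hat\Gamma$ by $\hat\Gamma B^{-1}$, up to the order and scale of the rows, for every nonsingular $B$.

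\begin{theorem}\label{nogo}
Let $p=2$. Let $\hat\Gamma$ be an equivariant estimate with $\sqrt Te(\hat\Gamma\Omega)\to_dN_2(0,\Sigma(P))$ for every finitely dependent $P$ that satisfies (A1)--(A3) and has all moments finite. Then there is a stationary ergodic series $z$ satisfying (A1)--(A3), with all moments finite and $\lambda_1(1)^2>\lambda_2(1)^2$, such that for $x=z$
\[
\sqrt T(\hat S_\tau-\Lambda_\tau)=O_p(1)\quad\text{for every }\tau,
\]
but $\sqrt Te(\hat\Gamma)$ is not bounded in probability.
\end{theorem}

\section{An example: MA$(\infty)$ sources}\label{ma}

For positive spectral densities, write
\[
\kappa_{ij}=\int\frac{f_j}{f_i},\qquad \cI^0_{ij}=\begin{pmatrix}\kappa_{ij}&1\\1&\kappa_{ji}\end{pmatrix}.
\]
This is the known information matrix for a pair of Gaussian sources (Pham and Garat, 1997; Doron et al., 2007). Consider also the following causal version of the MA$(\infty)$ model of Miettinen et al.\ (2016).
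\begin{itemize}
\item[(B1)] $z_{it}=\sum_{k\ge0}\psi_{ik}\varepsilon_{i,t-k}$, where $\sum_k|\psi_{ik}|<\infty$ and $\psi_i(u)=\sum_k\psi_{ik}u^k\ne0$ for $|u|\le1$.
\item[(B2)] The vectors $\varepsilon_t$ are iid with covariance matrix $I_p$, their law is invariant under sign changes of the components, and $\beta_{ij}=E(\varepsilon_{it}^2\varepsilon_{jt}^2)>0$.
\end{itemize}
Such ARMA series are geometrically mixing when $\varepsilon_t$ has a density (Mokkadem, 1988).

\begin{theorem}\label{closed}
Let $P\in\cP$. In both cases below, $\Sigma(P)$ is block diagonal with a block $\cI_{ij}^{-1}$ for each pair $(e_{ij},e_{ji})$, $i<j$.
\begin{itemize}
\item[(i)] If the sources are independent with positive spectral densities, then $\cI_{ij}=\cI_{ij}^0$.
\item[(ii)] Under (B1) and (B2), with $v=(\psi_{j0}/\psi_{i0},\ \psi_{i0}/\psi_{j0})'$,
\[
\cI_{ij}=\cI^0_{ij}-(1-\beta_{ij}^{-1})\,vv'.
\]
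\end{itemize}
\end{theorem}

By part (i), if the sources happen to be independent but this is not assumed, the Gaussian Cram\'er--Rao bound is the exact bound whatever their distributions are.

\section{Efficiency comparisons}\label{comp}

\subsection{The best choice of lags}

Take $\Omega=I_p$ and a finite set $\mathcal T$ of positive lags such that $\sum_{\tau\in\mathcal T}\lambda_i(\tau)^2$ is strictly decreasing in $i$. Theorem~1 of Miettinen et al.\ (2016) says that, for $i<j$ and up to $o_p(T^{-1/2})$, the errors of SOBI solve
\begin{equation}\label{sobi}
\begin{gathered}
e_{ij}+e_{ji}=-(\hat S_0)_{ij},\\
\sum_{\tau\in\mathcal T}w_\tau\{e_{ij}\lambda_j(\tau)+e_{ji}\lambda_i(\tau)\}=-\frac12\sum_{\tau\in\mathcal T}w_\tau(\hat S_\tau+\hat S_\tau')_{ij}.
\end{gathered}
\end{equation}
Here $w_\tau=\lambda_i(\tau)-\lambda_j(\tau)$ for the symmetric estimate and $w_\tau=\lambda_i(\tau)$ for the deflation-based one.

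\begin{corollary}\label{lags}
(i) In the setting of Theorem~\ref{closed}(i), SOBI attains the bound for the pair $i<j$ if and only if both $1/f_i$ and $1/f_j$ are linear combinations of $1$ and $\sum_{\tau\in\mathcal T}w_\tau\cos(\tau\theta)$.

(ii) For two independent Gaussian MA(1) sources with coefficients $\pm\phi$, $\tr\Sigma(P)\to0$ as $\phi\uparrow1$. Every asymptotically normal estimate with $\hat\Gamma\hat S_0\hat\Gamma'=I_2$ has a limiting covariance matrix of trace at least $1/4$.
\end{corollary}

The cost of exact whitening seen in part (ii) is familiar from independent component analysis (Cardoso, 1994). Table~\ref{tab} treats the two Gaussian autoregressive models of Miettinen et al.\ (2016). In their model (b), source $i=1,2,3$ has the single coefficient $0.6$ at lag $i$. Model (d) has three AR(1) sources with coefficients $0.6$, $0.4$ and $0.2$. By Corollary~\ref{lags}(i), no set of lags closes the gap in model (b), while the single lag $1$ does so in model (d).

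\begin{table}[htb]
\caption{\label{tab}Traces of the limiting covariance matrices. The SOBI values are those of Miettinen et al.\ (2016) for lags $1,\dots,10$.}
\centering
\begin{tabular}{lccc}
\hline
model & deflation-based & symmetric & $\hat\Gamma^*$ and the bound\\
\hline
(b) & 31.8 & 10.6 & 4.4\\
(d) & 61.6 & 75.1 & 48.0\\
\hline
\end{tabular}
\end{table}

\subsection{The cost of symmetrization}

The matrices $\hat S_\tau-\hat S_\tau'$ estimate zero for every $\Omega$ and are usually discarded. AMUSE, SOBI and their weighted versions accordingly have limiting covariance matrices $AVA'$, where $AG=I_d$ and $A$ is {\it even}: it gives equal weights to $(i,j,\tau)$ and $(j,i,\tau)$. For dependent sources, however, the discarded part can be correlated with the noise in the retained part.

\begin{corollary}\label{sym}
In Theorem~\ref{closed}(ii), let $p=2$ and let the sources be AR(1) series with coefficients $\phi_1\ne\phi_2$. Then, for every even $A$ with $AG=I_2$,
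\[
\tr(AVA')\ge(\beta_{12}-1)\frac{(1-\phi_1^2)(1-\phi_2^2)}{2(1-\phi_1\phi_2)^2},
\qquad\text{whereas}\qquad
\tr\Sigma(P)\le\frac{2-\phi_1^2-\phi_2^2}{(\phi_1-\phi_2)^2}.
\]
\end{corollary}

Gaussian innovations multiplied by a common random scale can have any $\beta_{12}\ge1$, so the loss is unbounded. Unsymmetrized lagged matrices are also used in the dynamic mode decomposition studied by Prasadan and Nadakuditi (2020).

\section{Concluding remarks}

Theorems~\ref{lower} and~\ref{upper} determine the attainable accuracy in the SOS model and settle the choice of lags to first order. One should use all lags up to a slowly growing limit, without symmetrization, and estimate their weights from the data. The results are asymptotic with $p$ fixed. They do not say which $K$ is best for a given sample size, and we have not studied finite-sample performance. Theorem~\ref{nogo} shows that (A4) cannot simply be dropped, but we do not claim that its exponent is the smallest possible.

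\section*{Appendix}

We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable and $C$ for a constant that may change from line to line. The following known facts are used.
\begin{itemize}
\item[(F1)] If $X$ and $Y$ are functions of the past and of the future, separated by a gap $k$, and $1/r+1/r'<1$, then $|\Cov(X,Y)|\le C\|X\|_r\|Y\|_{r'}\alpha(k)^{1-1/r-1/r'}$ (Davydov, 1968).
\item[(F2)] If the $X_t$ are centered with $\alpha(k)\le Mk^{-a}$, $2<r<r'$ and $a>rr'/(2(r'-r))$, then $\|\sum_{t=1}^nX_t\|_r\le C\sqrt n\max_t\|X_t\|_{r'}$, where $C$ depends only on $r,r',a,M$ (Shao and Yu, 1996, Theorem 4.1).
\item[(F3)] The mixing coefficient of a pair of independent series is at most the sum of their coefficients (see Bradley, 2005). For a Gaussian series, $\alpha(k)$ is at most the largest correlation between linear functions of the past and of the future (Kolmogorov and Rozanov, 1960).
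\item[(F4)] For a loss $\ell$ and a finitely supported prior $\pi$, let $\mathcal B(\pi,\cI)$ be the Bayes risk for estimating $h$ from $N_d(h,\cI^{-1})$. It is continuous in $\cI>0$, and $\sup_\pi\mathcal B(\pi,\cI)=\bar\ell(\cI^{-1})$. In locally asymptotically normal experiments with information $\cI$, the Bayes risks for $\pi$ converge to $\mathcal B(\pi,\cI)$. By Anderson's lemma, $\bar\ell$ is increasing in the matrix order (see van der Vaart, 1998, Chapters 7--9).
\end{itemize}
We often identify the coordinates of $\ell^2(\cA)$ belonging to a pair $i<j$ with $\ell^2(\mathbb Z)$, by reading $(j,i,\tau)$ as lag $-\tau$, and pass to Fourier series. The two columns of $G$ belonging to this pair then become $f_j$ and $f_i$.

\bigskip\noindent{\bf Proof of Lemma~\ref{basic}}

(i) Consider a fourth order cumulant of $z$ whose ordered time points have largest gap $k$. It would vanish if the two groups separated by this gap were independent, so (F1) bounds it by $C\alpha(k)^{1-4/q}$. Up to translation there are $O(k^2)$ such configurations, and $a(1-4/q)>3$. Hence the fourth order cumulants, and likewise the autocovariances, are absolutely summable uniformly on $\cP$. As $E(\xi_t)=0$, each $E(\xi_{0,u}\xi_{t,v})$ is a fourth order cumulant plus two products of autocovariances, and the bound follows. By Schur's test, $\|V\|$ is bounded on $\cP$. Moments of order at most four are continuous on $\cP$ by uniform integrability, and the series defining an entry of $V$ converges uniformly.

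(ii) Put $V_\gamma=V+\gamma I$ and $\Sigma_\gamma=(G'V_\gamma^{-1}G)^{-1}$. The operator $V_\gamma^{-1/2}G\Sigma_\gamma G'V_\gamma^{-1/2}$ is an orthogonal projection, which gives the Gauss--Markov inequality
\begin{equation}\label{gm}
AV_\gamma A'\ge(AG)\Sigma_\gamma(AG)',\qquad\text{with equality for }A_\gamma=\Sigma_\gamma G'V_\gamma^{-1}.
\end{equation}
Letting $\gamma\downarrow0$ proves the first claim. For the second, take $\gamma$ small, let $A_1$ be a sufficiently long truncation of $A_\gamma$, and use $(A_1G)^{-1}A_1$. \qed

\bigskip\noindent{\bf Proof of Theorem~\ref{lower}}

After a fixed affine transformation of the data we may take $\mu=0$ and $\Omega=I_p$. Write $\Sigma=\Sigma(P)$. We construct a $d$-dimensional family inside $U$ whose average risk is almost $\bar\ell(\Sigma)$ or more.

\medskip{\it Step 1: adding noise.} Let $\zeta_t=z_t+\sigma g_t$, where the $g_t$ are iid $N_p(0,I_p)$ and independent of $z$. The operator $V$ formed from $\zeta$ is $V^\sigma=V+N^\sigma$. Here $N^\sigma$ is block diagonal over the pairs, and acts on the pair $i<j$ as multiplication by $\sigma^2(f_i+f_j)+\sigma^4$. In particular $V^\sigma$ is invertible. For $0<\rho\le1$ and $\tau\ge0$ put
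\[
\Lambda^{\sigma,\rho}_\tau=\rho^\tau\Lambda_\tau+2\sigma^21\{\tau=0\}I_p .
\]
The factor $2$ allows for a second noise series in Step 3. Let $G^{\sigma,\rho}$ be the map $G$ formed from these matrices, let $G^\sigma=G^{\sigma,1}$, and put $\cI_\sigma=(G^\sigma)'(V^\sigma)^{-1}G^\sigma$. We claim that
\begin{equation}\label{noise}
\cI_\sigma^{-1}\to\Sigma\qquad\text{as }\sigma\to0.
\end{equation}

Since $(G^\sigma,V^\sigma)\to(G,V)$ in norm, the Gauss--Markov inequality and Lemma~\ref{basic}(ii) give $\cI_\sigma^{-1}\le\Sigma+o(1)$. Conversely, let $A=\cI_\sigma^{-1}(G^\sigma)'(V^\sigma)^{-1}$. Then $AG^\sigma=I_d$ and $\cI_\sigma^{-1}=AVA'+AN^\sigma A'$, so $AN^\sigma A'$ is bounded. By the Cauchy--Schwarz inequality,
\[
\|A(G^\sigma-G)\|^2\le C\max_{i<j}\int\frac{\sigma^4}{\sigma^2(f_i+f_j)+\sigma^4}.
\]
A strongly mixing series has a trivial remote past. Each source is therefore purely nondeterministic, and $f_i>0$ almost everywhere by Kolmogorov's formula. The integral thus tends to zero and $AG\to I_d$. Lemma~\ref{basic}(ii) gives $\cI_\sigma^{-1}\ge(AG)\Sigma(AG)'\to\Sigma$, which proves \eqref{noise}.

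Now fix, in this order, a small $\sigma>0$, a finitely supported prior $\pi$ on $\R^d$, and a small $\epsilon>0$.

\medskip{\it Step 2: a score for independent blocks.} A {\it block} is $(L,\zeta_1,\dots,\zeta_L)$, where $L$ is independent of $\zeta$ and $\Pr(L=l)=(1-\rho)\rho^{l-1}$, $l\ge1$. Let $X\in\ell^2(\cA)$ have entries $\sum_{t=1}^{L-\tau}\zeta_{it}\zeta_{j,t+\tau}$. Then $E(X\mid L)=0$ and $E\|X\|^2<\infty$. Since $(1-\rho)E(L-k)_+=\rho^k$, for indices $u,v$ with lags $\tau,\tau'$ we have
\[
(1-\rho)E(X_uX_v)=\sum_t\rho^{\,\mathrm{diam}\{0,\tau,t,t+\tau'\}}E(\xi^\zeta_{0,u}\xi^\zeta_{t,v}),
\]
where $\xi^\zeta$ is formed from $\zeta$. The bound in Lemma~\ref{basic}(i) applies also to $\zeta$. By dominated convergence, each column of $(1-\rho)E(XX')$ converges in $\ell^1$ to the corresponding column of $V^\sigma$ as $\rho\uparrow1$. Also $G^{\sigma,\rho}\to G^\sigma$.

Choose an $\cA\times d$ matrix $B$ with finitely many nonzero entries close to $(V^\sigma)^{-1}G^\sigma$, and then $\rho$ close to $1$. Let $s$ be the vector $B'X\,1\{L\le N,\|B'X\|\le N\}$ minus its conditional mean given $L$. It converges to $B'X$ in $L^2$ as $N\to\infty$. With $B$, $\rho$ and $N$ chosen in this order, we obtain a bounded $s$ which vanishes for $L>N$ and satisfies $E(s\mid L)=0$ and
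\begin{equation}\label{score}
\|F-G^{\sigma,\rho}\|<\epsilon,\quad\text{where }F=(1-\rho)E(Xs'),\qquad
\|(1-\rho)E(ss')-\cI_\sigma\|<\epsilon .
\end{equation}

\medskip{\it Step 3: an exact SOS family.} Cut each edge $\{t,t+1\}$ of $\mathbb Z$ independently with probability $1-\rho$. Given the cuts, fill the resulting intervals independently. On an interval of length $L$ use the law of $(\zeta_1,\dots,\zeta_L)$ multiplied by the density $1+\langle H,s\rangle$, where $H\in\R^d$ is small. This defines a strictly stationary series $w^H$. In Steps 3 and 4, the constants in $O(\cdot)$ may depend on all the choices made so far.

The conditional mean of $w_t^H$ given the cuts is linear in $H$. It vanishes if the interval containing $t$ is longer than $N$, and it depends only on the cuts within distance $N$ of $t$. The times $0$ and $\tau$ share an interval with probability $\rho^\tau$, and a given set of $l$ consecutive times is one of the intervals with probability $(1-\rho)\Pr(L=l)$. Conditioning on the cuts therefore gives
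\[
\Cov(w_0^H,w_\tau^H)=\rho^\tau\Lambda_\tau+\sigma^21\{\tau=0\}I_p+R_\tau(H),\qquad\tau\ge0 .
\]
Here $R_\tau$ is a polynomial of degree at most two with $R_\tau(0)=0$, and it vanishes for $\tau>2N$. The off-diagonal entries of its linear part are those of $FH$. Define
\[
\Phi_\tau(H)=(I_p+H)\off\bigl\{(I_p+H)^{-1}(\Lambda_\tau^{\sigma,\rho}+R_\tau(H))(I_p+H')^{-1}\bigr\}(I_p+H').
\]
Then $\Phi_\tau(0)=0$, and the first two derivatives of $\Phi_\tau$ are $O(\rho^\tau)$ near zero. Its derivative at zero in the direction $h$ has zero diagonal and off-diagonal entries given by $(F-G^{\sigma,\rho})h$. By \eqref{score}, for $H_1,H_2$ in a small enough ball around zero,
\begin{equation}\label{phi}
\sum_{\tau\ge0}\|\Phi_\tau(H_1)-\Phi_\tau(H_2)\|^2\le4\epsilon^2\|H_1-H_2\|^2 .
\end{equation}

Let $\nu^H$ be a centered stationary Gaussian series, independent of $w^H$, with
\[
\Cov(\nu_0^H,\nu_\tau^H)=\sigma^21\{\tau=0\}I_p-\Phi_\tau(H),\qquad\tau\ge0 .
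\]
It exists for small $H$, since the corresponding spectral density matrix is then at least $\sigma^2I_p/2$. Put $x^H=w^H+\nu^H$. By the definition of $\Phi_\tau$, every autocovariance matrix of $(I_p+H)^{-1}x^H$ is exactly diagonal. Hence
\[
x^H_t=\mu_H+\Omega_Hz_t^H,\qquad\Omega_H=(I_p+H)D_H,
\]
where the law $P_H$ of $z^H$ satisfies (A1) and (A2). The matrix $D_H$ is diagonal and smooth in $H$, with $D_0=(1+2\sigma^2)^{1/2}I_p$, and $\mu_H=O(\|H\|)$.

\medskip{\it Step 4: the family lies in $U$.} Let $E_1$ and $E_2$ be events determined by $w_t^H$ for $t\le0$ and for $t\ge k$. Their covariance is the mean of their conditional covariance given the cuts plus the covariance of their conditional probabilities.

The conditional covariance is zero if $0$ and $k$ lie in different intervals. Otherwise, after integrating out the other intervals, its absolute value is at most $\alpha(k)+O(\|H\|)1\{k<N\}$. Here $\alpha$ is the coefficient of $z$, which also bounds that of $\zeta$.

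The two conditional probabilities depend on the cuts before time $N$ and after time $k-N$, respectively, so they are independent if $k>2N$. For any $k$, removing the tilt from the intervals containing $0$ and $k$ changes them by $O(\|H\|)$. By the stationarity of $\zeta$ they then depend only on the cuts before $0$ and after $k$, and are again independent.

By (F3), the coefficient of $\nu^H$ is at most $2\sigma^{-2}\sum_{\tau\ge k}\|\Phi_\tau(H)\|$. Altogether, the coefficient of $z^H$ is at most $\alpha(k)+O(\|H\|\rho^k)$.

As $H\to0$, then $\rho\to1$, then $\sigma\to0$, the finite-dimensional distributions of $z^H$ and $E\|z_0^H\|^q$ converge to those of $z$. The inequalities in (A4) are strict and (A3) is an open condition. So, if $\sigma$ was taken small and $\rho$ close to $1$, then $\vartheta_H=(\mu_H,\Omega_H,P_H)\in U$ for all sufficiently small $H$.

\medskip{\it Step 5: the risk on the family.} Fix such an $H$, and consider the parameters $H+h/\sqrt T$ with $h$ in the support of $\pi$.

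The covariance matrices of $(\nu_1,\dots,\nu_T)$ at $H$ and at $H+h/\sqrt T$ are both at least $\sigma^2I/2$. By \eqref{phi}, their squared Frobenius distance is at most $8\epsilon^2\|h\|^2$. By Pinsker's inequality, the two Gaussian laws are within $C\epsilon\|h\|/\sigma^2$ in total variation, with an absolute constant $C$. At this cost we may replace $\nu^{H+h/\sqrt T}$ by $\nu^H$.

The series $w_1,w_2,\dots$ consists of an initial piece, whose law varies with $h$ by $O(T^{-1/2})$ in total variation, followed by iid blocks. With probability tending to one, $\lceil(1-\rho)T+T^{2/3}\rceil$ blocks cover the sample. Up to these errors the data are a randomized function of the iid blocks, and the randomization does not depend on $h$. The blocks have density $1+\langle H+h/\sqrt T,s\rangle$ with $s$ bounded. They form a locally asymptotically normal experiment with information
\[
\cI(H)=(1-\rho)E\{ss'/(1+\langle H,s\rangle)\},
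\]
which is within $2\epsilon$ of $\cI_\sigma$ for small $H$.

Next, $\Omega_H^{-1}\Omega_{H+h/\sqrt T}=I_p+O(T^{-1/2})$, and its off-diagonal part is $J_Hh/\sqrt T+O(1/T)$ with $J_H\to I_d$ as $H\to0$. Put $\hat h=-\sqrt Te(\hat\Gamma\Omega_H)$. When $\sqrt Te(\hat\Gamma\Omega_{H+h/\sqrt T})$ lies in a given compact set, it equals $J_Hh-\hat h+o(1)$ uniformly. Outside a compact set $\ell$ takes its maximum. Since $\ell$ is uniformly continuous, for small $H$ and large $T$ we get
\[
\ell\bigl(\sqrt Te(\hat\Gamma\Omega_{H+h/\sqrt T})\bigr)\ge\ell(\hat h-h)-\epsilon .
\]
Hence, by (F4), for every $H$ in a small ball $\mathbb B$ around zero,
\[
\liminf_T\sum_h\pi(h)R_T(\vartheta_{H+h/\sqrt T})\ge\mathcal B(\pi,\cI_\sigma)-\omega(\epsilon),
\]
where $\omega$ depends only on $\sigma$, $\pi$ and $\ell$, and $\omega(\epsilon)\to0$ as $\epsilon\to0$.

Average over $H\in\mathbb B$. Since $R_T$ is bounded, translation by $h/\sqrt T$ changes the average by $o(1)$. Fatou's lemma gives
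\[
\liminf_T\frac1{|\mathbb B|}\int_{\mathbb B}R_T(\vartheta_H)\,dH\ge\mathcal B(\pi,\cI_\sigma)-\omega(\epsilon).
\]
The left side is at most $\liminf_T\sup_UR_T$. By the reverse Fatou lemma it is also at most $\sup_U\limsup_TR_T$. Let $\epsilon\to0$, take the supremum over $\pi$, and let $\sigma\to0$ using \eqref{noise}. This proves both inequalities.

Finally, \eqref{md} gives $T(p-1)\hat D^2\ge\min(T\|e\|^2,m)/(1+m/T)$. Apply the result to $\ell(x)=\min(\|x\|^2,m)$ and let $m\to\infty$. \qed

\bigskip\noindent{\bf Proof of Theorem~\ref{upper}}

The set of minimizers in Stage 1 is affine equivariant, and the argument covers every minimizer. We may therefore take $x=z$. By (A3) and Lemma~\ref{basic}(i), there are $K_0$, $c_0>0$ and a neighbourhood $U_0$ of $P$ on which $\sum_{\tau\le K_0}(\lambda_i(\tau)-\lambda_j(\tau))^2\ge c_0$ for all $i\ne j$. Let $G_K$ and $V_K$ be the restrictions of $G$ and $V$ to $\cA_K$, and restrict $\xi_t$ likewise. For $K\ge K_0$ the smallest singular value of $G_K$ is bounded away from zero on $U_0$.

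All bounds below are uniform over the laws $Q\in U_0$. We write $\Pi$ for any factor of the form $CK^C$, so that $\Pi=T^{o(1)}$.

\medskip{\it Step 1: moments.} Choose $r\in(2,3]$ with $2r<q$ and $a>rq/(q-2r)$. This is possible by the condition on $a$. For $\tau\le K$, split the times into residue classes modulo $K+1$. Within a class, the products $z_{it}z_{j,t+\tau}$ have mixing coefficients at most $\alpha(k)$. So (F2) gives, for all $i,j$ and $m$,
\begin{equation}\label{mom}
\Bigl\|\sum_{t=1}^m\{z_{it}z_{j,t+\tau}-E(z_{it}z_{j,t+\tau})\}\Bigr\|_r\le\Pi\sqrt m,\qquad
\Bigl\|\sum_{t=1}^mz_{it}\Bigr\|_{2r}\le C\sqrt m .
\end{equation}
Let $\Delta=\|\bar z\|+\max_{\tau\le K}\|\hat S_\tau-\Lambda_\tau\|$ and $\bar\xi=T^{-1}\sum_{t=1}^T\xi_t$. Let $c$ be the vector with entries $(\hat S_\tau)_{ij}$, $(i,j,\tau)\in\cA_K$. By \eqref{mom},
\[
\|\sqrt T\Delta\|_r\le\Pi,\qquad\|c-\bar\xi\|_r\le\Pi/T .
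\]
Fix $0<\eta_0<1/2-1/r$. By Markov's inequality, the event $\mathcal E=\{\Delta\le T^{-\eta_0}\}$ fails with probability $o(1/T)$.

\medskip{\it Step 2: the first stage.} On $\mathcal E$ write $\tilde\Gamma=O\hat S_0^{-1/2}$ with $O$ orthogonal. Comparing the criterion at $O$ with its value at $I_p$ gives $\sum_{\tau\le K}\|\off(O\Lambda_\tau O')\|^2\le\Pi\Delta^2$. The left side equals
\[
\sum_i\sum_{j<k}O_{ij}^2O_{ik}^2\sum_{\tau\le K}(\lambda_j(\tau)-\lambda_k(\tau))^2\ge\frac{c_0}2\sum_i\bigl(1-\max_jO_{ij}^2\bigr).
\]
Hence $O$ is within $\Pi\Delta$ of a signed permutation matrix. Stage 2 commutes with signed permutations of the rows of $\tilde\Gamma$. We may thus assume that $\tilde\Gamma=I_p+\delta$ with $\|\delta\|\le\Pi\Delta$.

\medskip{\it Step 3: the second stage.} On $\mathcal E$,
\[
\hat G=G_K+O(\Pi\Delta),\qquad\hat c=c+\hat G\off(\delta)+O(\Pi\Delta^2).
\]
Put $\hat A=\hat\Sigma\hat G'\hat W$, so that $\hat A\hat G=I_d$. The condition number of $\hat W$ is at most $1+K^2$, and so $\|\hat A\|\le\Pi$. Therefore $\hat H=\off(\delta)+\hat Ac+O(\Pi\Delta^2)$ and
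\begin{equation}\label{lin}
e(\hat\Gamma^*)=-\hat Ac+O(\Pi\Delta^2)\qquad\text{on }\mathcal E .
\end{equation}

\medskip{\it Step 4: the weights.} Define $Y_k$ like $\hat Y_k$, with $\xi_t$ in place of $\hat\xi_t$. By (F1), $\sum_t(1+|t|)\|E(\xi_0\xi_t')\|\le\Pi$. Hence
\begin{equation}\label{bias}
\Cov\Bigl(m^{-1/2}\sum_{t=1}^m\xi_t\Bigr)=V_K+O(\Pi/m).
\end{equation}
By \eqref{mom}, the entries of $Y_kY_k'$ have $L^{r/2}$ norm at most $\Pi$. Truncating them at $T^{1/8}$ costs $\Pi T^{-(r/2-1)/8}$ in $L^1$. By (F1), the average over $k$ of a truncated entry has variance $O(T^{1/4}/n)=O(T^{-1/4})$.

On $\mathcal E$, an entry of $\hat\xi_t-\xi_t$ with lag $\tau$ is bounded by $\Pi\Delta(1+\|z_t\|^2+\|z_{t+\tau}\|^2)$. Thus $n^{-1}\sum_k\|\hat Y_k-Y_k\|^2\le\Pi b\Delta^2Z$ with $E(Z)\le C$, and $E(b\Delta^2)\le\Pi T^{-1/2}$. These bounds and Markov's inequality show that, for some $\eta>0$,
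\[
\Pr(\|\hat V-V_K\|>T^{-\eta})=O(T^{-\eta}).
\]

Put $\gamma_T=(1+\tr V_K)/K^2$, which lies between $K^{-2}$ and $C/K$, and define
\[
\Sigma_T^+=\bigl(G_K'(V_K+\gamma_TI)^{-1}G_K\bigr)^{-1},\qquad A_T=\Sigma_T^+G_K'(V_K+\gamma_TI)^{-1}.
\]
On $\mathcal E\cap\{\|\hat V-V_K\|\le T^{-\eta}\}$, both $\hat A-A_T$ and $\hat\Sigma-\Sigma_T^+$ are $O(\Pi T^{-\min(\eta,\eta_0)})$. On the rest of $\mathcal E$ we have $\|\hat A-A_T\|\le\Pi$. Since $r>2$, H\"older's inequality, Step 1 and \eqref{lin} give
\begin{equation}\label{l2}
E\bigl\|\sqrt T\,e(\hat\Gamma^*)1_{\mathcal E}+\sqrt TA_T\bar\xi\bigr\|^2\to0 .
\end{equation}

\medskip{\it Step 5: the variance.} By \eqref{bias}, $\sqrt TA_T\bar\xi$ has covariance matrix $\Sigma_T(Q)+o(1)$, where $\Sigma_T=A_TV_KA_T'$. Given $\epsilon>0$, take $A$ from Lemma~\ref{basic}(ii) at $P$, and apply \eqref{gm} at $Q$ to $(AG(Q))^{-1}A$. Only finitely many entries of $G$ and $V$ are involved, these are continuous in $Q$, and $\gamma_T\to0$. Hence there is a neighbourhood $U_\epsilon\subset U_0$ of $P$ such that, for all large $T$,
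\begin{equation}\label{sand}
\Sigma(Q)\le\Sigma_T(Q)\le\Sigma_T^+(Q)\le\Sigma(P)+2\epsilon I_d,\qquad Q\in U_\epsilon .
\end{equation}

\medskip{\it Step 6: normality.} In $\sqrt TA_T\bar\xi$, delete the terms with $t>nb$ and the last $\lfloor T^{1/4}\rfloor$ terms of each of the $n$ batches. The deleted part has variance $O(\Pi T^{-1/4})$. By repeated use of (F1), the characteristic function of the rest differs from that of a sum of independent batches by at most $Cn\,\alpha(\lfloor T^{1/4}\rfloor-K)$, which tends to zero because $a>3$. The covariance matrices of the batches sum to $\Sigma_T+o(1)$ by \eqref{bias}. Their $r$th absolute moments sum to $O(\Pi n^{1-r/2})=o(1)$ by \eqref{mom}.

By Lyapunov's theorem and \eqref{l2}, $\sqrt Te(\hat\Gamma^*)\to_dN_d(0,S)$ along any subsequence of laws $Q_T\in U_\epsilon$ with $\Sigma_T(Q_T)\to S$. Taking $Q_T=P$ and using \eqref{sand} proves the first two assertions. For general $Q_T$, compactness, \eqref{sand} and (F4) give
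\[
\limsup_T\sup_{U_\epsilon}R_T\le\bar\ell(\Sigma(P)+2\epsilon I_d).
\]
Further, by \eqref{md} and \eqref{l2},
\[
T(p-1)E(\hat D^2)\le TE(\|e\|^21_{\mathcal E})+T(p-1)\Pr(\mathcal E^c)\le\tr\Sigma(P)+2d\epsilon+o(1).
\]
Let $\epsilon\to0$. The reverse inequalities are Theorem~\ref{lower}. \qed

\bigskip\noindent{\bf Proof of Corollary~\ref{cov}}

Shrinking $U$ in the second inequality of Theorem~\ref{lower} gives $\bar\ell(\Sigma_1(\vartheta))\ge\bar\ell(\Sigma(P))$ for every loss. Take $\ell(x)=\min(x'Bx,m)$ and let $m\to\infty$. Then $\tr(B\Sigma_1(\vartheta))\ge\tr(B\Sigma(P))$ for every positive definite $B$. \qed

\bigskip\noindent{\bf Proof of Theorem~\ref{nogo}}

By equivariance, the properties $\sqrt Te=O_p(1)$ and, given this, $\sqrt Te_{12}\to_p0$ are unaffected by rescaling the sources. We therefore do not standardize them.

The second source $v$ is standard Gaussian white noise. The first is the limit of series $u^{(n)}$, starting from $u_t^{(0)}=g_t+g_{t-1}+g_t^{(0)}$. Every $g$ below is a new standard Gaussian white noise, independent of everything introduced earlier. Each $u^{(n)}$ will be centered, have all moments finite, be uncorrelated with $v$ at all lags, and be a moving function of finitely many values of these noises and of $v$. It will also be the sum of $\sigma_ng^{(n)}$, $\sigma_n>0$, and a series not involving $g^{(n)}$.

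Given $u=u^{(n-1)}$, let $\mathsf M$ be the moving average of $b\ge2$ consecutive values, and set
\[
u_t^{(n)}=u_t-(\mathsf Mu)_t+\eta s_t(\mathsf Mv)_t+\sigma_ng_t^{(n)},\qquad\eta=n/\sqrt{T_n}.
\]
Here $s_t$ is the sign of a moving sum of $c_1T_n$ values of a new white noise. By Kolmogorov's inequality, the integer $c_1$ can be fixed once and for all so that $\Pr(s_1=\dots=s_{T_n}=1)\ge1/3$. We choose $b$ large, then $T_n>T_{n-1}$ large, and then $\sigma_n$ small.

We use the following bound. For $y,\tilde y\in\{u,v\}$, finite dependence and Schur's test give
\begin{equation}\label{quad}
\mathrm{Var}\Bigl(\sum_{k,l}Q_{kl}y_k\tilde y_l\Bigr)\le C_n\sum_{k,l}Q_{kl}^2,
\end{equation}
where $C_n$ depends only on the earlier stages.

\medskip{\it Step 1: the estimate fails at $T_n$.} For large $b$, the pair $(u-\mathsf Mu,v)$ is, after scaling, a law covered by the hypothesis, and $f_1(0)=0$. Take the weights $w_\tau=(1-|\tau|/k)_+$, $\tau\in\mathbb Z$. As $k\to\infty$, $G'w\to(f_2(0),f_1(0))'=(1,0)'$. The filter $I-\mathsf M$ is the difference operator times a finite filter, and $\sum_\tau(w_\tau-w_{\tau-1})^2=2/k$. So \eqref{quad} gives $w'Vw\to0$. By Lemma~\ref{basic}(ii), the bound for $e_{12}$ is zero. The hypothesis now yields
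\begin{equation}\label{fast}
\sqrt Te_{12}\to_p0,\qquad\sqrt Te_{21}=O_p(1).
\end{equation}

On windows of length $T+b$, the laws of $(u-nv/\sqrt T,v)$ are contiguous to those of $(u,v)$. Indeed, given $v$, the change is a shift of the white noise $\sigma_{n-1}g^{(n-1)}$ by a vector whose squared norm tends to $n^2$. Hence \eqref{fast} holds also for $\hat\Gamma$ computed from $((I-\mathsf M)(u-nv/\sqrt T),v)$. Adding $nv/\sqrt T$ to the first series is a linear transformation of the data. By equivariance, $\sqrt Te_{12}(\hat\Gamma)\to_p-n$ for the data $(u-\mathsf Mu+n\mathsf Mv/\sqrt T,v)$. For large $T_n$ and $\sigma_n=0$, the first $T_n$ values of $(u^{(n)},v)$ thus satisfy
\begin{equation}\label{fail}
\Pr\bigl(\sqrt{T_n}\,\|e(\hat\Gamma)\|>n/2\bigr)>1/4 .
\end{equation}

Given all variables except $g^{(n-1)}$ and $g^{(n)}$, any fixed window of $u$ or of $u^{(n)}$ is Gaussian with a nonsingular covariance matrix, even when $\sigma_n=0$. Such laws are continuous in total variation in their means and covariances. Hence \eqref{fail} persists for small $\sigma_n>0$. For the same reason, our choices can ensure that stage $n$ changes the law of the first $T_{n-1}$ observations by less than $\epsilon_n=2^{-n}/100$ in total variation. We also require $\|u_0^{(n)}-u_0\|_{n+4}<\epsilon_n$. In particular, the lag one autocovariance stays close to its initial value $1$.

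\medskip{\it Step 2: the sample autocovariances hardly change.} For a stationary series $Y$ put
\[
[Y]_\gamma=\sup_TT^{-\gamma}\Bigl\|\sum_{t=1}^T(Y_t-EY_t)\Bigr\|_2 .
\]
We claim that the choices can be made so that stage $n$ changes the series $u_tv_{t+\tau}$ and $u_tu_{t+\tau}$, $|\tau|\le n$, by less than $\epsilon_n$ in $[\cdot]_{1/2}$, and changes $u_t$ by less than $\epsilon_n$ in $[\cdot]_{3/4}$. Expanding the products gives four kinds of new terms.
\begin{itemize}
\item Terms containing $\mathsf Mu$ but neither $s$ nor $g^{(n)}$ contribute $O(b^{-1/2})$ by \eqref{quad}, because the coefficients of $\mathsf M$ have $\ell^2$ norm $b^{-1/2}$ and $\ell^1$ norm $1$.
\item Terms with one factor $s$ are, up to a time shift, $\eta s_tY_t$, where $Y_t$ is $(\mathsf Mv)_t$ times a value of $v$ or of $u-\mathsf Mu$. Here $|EY_t|\le1/b$. By \eqref{quad} applied given $s$, the part $\eta s_t(Y_t-EY_t)$ contributes $O(\eta)$. The part $\eta s_tEY_t$ contributes at most $\eta(2c_1T_n)^{1/2}/b=n(2c_1)^{1/2}/b$, which is small by the choice of $b$, whatever $T_n$ is.
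\item The term with two factors $s$ is $O(T_n)$-dependent and contributes $O(\eta^2T_n^{1/2})$, which tends to zero as $T_n\to\infty$.
\item Terms containing $g^{(n)}$ contribute $O(\sigma_n)$.
\end{itemize}
For the mean, $\|\sum_{t\le T}(\mathsf Mu)_t\|_2=O(\min(T^{1/2},Tb^{-1/2}))=O(T^{3/4}b^{-1/4})$, and the other two new terms contribute $O(\eta+\sigma_n)$. This proves the claim.

\medskip{\it Step 3: the limit.} The series $u^{(n)}$ converge in every $L^r$ to a series $u^{(\infty)}$. The pair $(u^{(\infty)},v)$ is a moving function of an iid sequence, hence stationary and ergodic. Its components are uncorrelated at all lags, and $\lambda_1(1)\ne0=\lambda_2(1)$. By Step 2, its sample means are $O_p(T^{-1/4})$ and the averages of its lagged products are root-$T$ consistent. So every $\hat S_\tau$ is root-$T$ consistent. By Step 1, \eqref{fail} holds for this pair for every $n$, with $1/8$ in place of $1/4$. \qed

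\bigskip\noindent{\bf Proof of Theorem~\ref{closed}}

We have $V=V^0+V^1$, where $V^0$ acts on the pair $i<j$ as multiplication by $f_if_j$ and $V^1$ collects the fourth order cumulants. The blocks of $G'(V^0)^{-1}G$ are $\cI^0_{ij}$. For independent sources $V^1=0$, since every cumulant in it involves at least two sources. This proves (i).

Under (B1) and (B2), sign symmetry makes $V^1$ block diagonal over the pairs, with blocks $(\beta_{ij}-1)gg'$, where $g_\tau=\sum_k\psi_{ik}\psi_{j,k+\tau}$. The Fourier series of $g$ is $\bar\psi_i\psi_j$, and $f_i=|\psi_i|^2$ on the unit circle. Hence $g'(V^0)^{-1}g=1$ and
\[
G'(V^0)^{-1}g=\Bigl(\int\psi_j/\psi_i,\ \int\bar\psi_i/\bar\psi_j\Bigr)'=v
\]
by the mean value property. The Sherman--Morrison formula shows that $V$ is invertible and gives (ii). \qed

\bigskip\noindent{\bf Proof of Corollaries~\ref{lags} and~\ref{sym}}

By \eqref{sobi}, the limiting covariance matrix of SOBI for a pair is $AVA'$, where $AG=I_2$ and the rows of $A$ span the same space as $1$ and $\sum_\tau w_\tau\cos(\tau\theta)$. Since $V$ is invertible, the optimal left inverse of $G$ is unique, and its rows span the same space as $1/f_i$ and $1/f_j$. A left inverse is determined by its row space. This proves Corollary~\ref{lags}(i).

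In part (ii), $\kappa_{12}=\kappa_{21}\to\infty$, so $\tr\Sigma(P)=2\kappa_{12}/(\kappa_{12}^2-1)\to0$. Exact whitening implies the first equation of \eqref{sobi}. Thus $\sqrt T(e_{12}+e_{21})$ has limiting variance $\int f_1f_2=1-2\phi^2/(1+\phi^2)^2\ge1/2$, and the trace is at least half of this.

In Corollary~\ref{sym}, $g_\tau=g_0\phi_2^\tau$ and $g_{-\tau}=g_0\phi_1^\tau$ for $\tau\ge0$, where
\[
g_0^2=(1-\phi_1^2)(1-\phi_2^2)/(1-\phi_1\phi_2)^2 .
\]
The even part of $g$ is therefore $G(g_0/2,g_0/2)'$. For an even left inverse $A$ we get $Ag=(g_0/2,g_0/2)'$, and $\tr(AVA')\ge(\beta_{12}-1)g_0^2/2$. On the other hand, $\kappa_{ij}=(1+\phi_i^2-2\phi_i\phi_j)/(1-\phi_i^2)$ and $\psi_{i0}^2=1-\phi_i^2$, so
\[
\cI_{12}\ge\cI_{12}^0-vv'=(\phi_1-\phi_2)^2\,\mathrm{diag}\bigl((1-\phi_1^2)^{-1},(1-\phi_2^2)^{-1}\bigr).
\]
Inverting and taking traces completes the proof. \qed

\section*{References}
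\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}\small
\item Anderson, M., Fu, G.-S., Phlypo, R. and Adal{\i}, T. (2014). Independent vector analysis: identification conditions and performance bounds. {\it IEEE Trans. Signal Process.} 62, 4399--4410.
\item Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F. and Moulines, E. (1997). A blind source separation technique using second-order statistics. {\it IEEE Trans. Signal Process.} 45, 434--444.
\item Bradley, R. C. (2005). Basic properties of strong mixing conditions. {\it Probab. Surv.} 2, 107--144.
\item Cardoso, J.-F. (1994). On the performance of orthogonal source separation algorithms. {\it Proc. EUSIPCO}, 776--779.
\item Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. {\it Econometric Theory} 16, 797--834.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. {\it J. Econometrics} 34, 305--334.
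\item Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. {\it Ann. Statist.} 34, 2825--2855.
\item Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. {\it Theory Probab. Appl.} 13, 691--696.
\item Doron, E., Yeredor, A. and Tichavsk\'y, P. (2007). Cram\'er--Rao-induced bound for blind separation of stationary parametric Gaussian sources. {\it IEEE Signal Process. Lett.} 14, 417--420.
\item Greenwood, P. E. and Wefelmeyer, W. (1995). Efficiency of empirical estimators for Markov chains. {\it Ann. Statist.} 23, 132--143.
\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. {\it Econometrica} 50, 1029--1054.
\item Hansen, L. P. (1985). A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators. {\it J. Econometrics} 30, 203--238.
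\item Ilmonen, P., Nordhausen, K., Oja, H. and Ollila, E. (2010). A new performance index for ICA. {\it Latent Variable Analysis and Signal Separation}, 229--236. Springer.
\item Ilmonen, P. and Paindaveine, D. (2011). Semiparametrically efficient inference based on signed ranks in symmetric independent component models. {\it Ann. Statist.} 39, 2448--2476.
\item Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. {\it Theory Probab. Appl.} 5, 204--208.
\item Miettinen, J., Nordhausen, K., Oja, H. and Taskinen, S. (2014). Deflation-based separation of uncorrelated stationary time series. {\it J. Multivariate Anal.} 123, 214--227.
\item Miettinen, J., Illner, K., Nordhausen, K., Oja, H., Taskinen, S. and Theis, F. J. (2016). Separation of uncorrelated stationary time series using autocovariance matrices. {\it J. Time Series Anal.} 37, 337--354. Cited from arXiv:1405.3388.
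\item Mokkadem, A. (1988). Mixing properties of ARMA processes. {\it Stochastic Process. Appl.} 29, 309--315.
\item Pan, Y., Matilainen, M., Taskinen, S. and Nordhausen, K. (2022). A review of second-order blind identification methods. {\it WIREs Comput. Stat.} 14, e1550.
\item Pham, D. T. and Garat, P. (1997). Blind separation of mixture of independent sources through a quasi-maximum likelihood approach. {\it IEEE Trans. Signal Process.} 45, 1712--1725.
\item Politis, D. N. and Romano, J. P. (1994). The stationary bootstrap. {\it J. Amer. Statist. Assoc.} 89, 1303--1313.
\item Prasadan, A. and Nadakuditi, R. R. (2020). Time series source separation using dynamic mode decomposition. {\it SIAM J. Appl. Dyn. Syst.} 19, 1160--1199.
\item Shao, Q.-M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. {\it Ann. Probab.} 24, 2098--2127.
\item Taskinen, S., Miettinen, J. and Nordhausen, K. (2016). A more efficient second order blind identification method for separation of uncorrelated stationary time series. {\it Statist. Probab. Lett.} 116, 21--26.
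\item Tong, L., Soon, V. C., Huang, Y. F. and Liu, R. (1990). AMUSE: a new blind identification algorithm. {\it Proc. IEEE ISCAS}, 1784--1787.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Yeredor, A. (2000). Blind separation of Gaussian sources via second-order statistics with asymptotically optimal weighting. {\it IEEE Signal Process. Lett.} 7, 197--200.
\end{list}

\end{document}
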